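# On Splitting the Data for Principal Hessian Directions: Dimension Reduction for Regular Designs Without the Linearity Condition

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression and principal Hessian directions (pHd) find effective dimension reduction (edr) directions from weighted first and second moments of the regressors. Their justification requires normality or linear conditional expectations, and Li (1992) left open what systematic splitting of the data could add. We answer this question for *regular* designs, which have bounded sixth moments in every direction and cannot be distinguished with near certainty from their bounded translates. Such designs have full support, but may be heavy tailed, multimodal, and nonlinearly dependent. Fix a link with $K$ indices. It has a *blind spot* if some positive density on $R^K$ with finite sixth moments hides one of its directions from the first two inverse moments. If there is no blind spot, one splitting estimator is consistent as $n/p\to\infty$, uniformly over each class of regular designs. It knows only $K$ and costs $O(np^2)$ operations. For smooth links a tuned refinement attains the rate $(p/n)^{1/2}$. If there is a blind spot, then for some regular designs no adaptive scheme recovers the edr space from subexponentially many weighted moment matrices of fixed accuracy, and low-degree polynomial tests need about $p^{3/2}$ observations. With additive normal errors, almost every quadratic perturbation of any continuous regression function has no blind spot. A continuous nonconstant binary response curve has one exactly when it crosses some level three times. The constants are very large and are not made explicit.

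KEY WORDS: Inverse regression; Linearity condition; Multi-index model; Recursive partition.

## 1. INTRODUCTION

A response can be plotted against only a few linear combinations of its regressors, and these must be chosen before the shape of the regression is known. Li (1991, 1992) studied the choice through a model that we write as

$$y\mid \mathbf x\sim Q(\cdot\mid z),\qquad z=b+B'\mathbf x. \tag{1.1}$$

Here $\mathbf x\in R^p$, the matrix $B$ is $p\times K$, and the *link* $Q$ is an unknown Markov kernel on $R^K$. The column space $\mathcal B$ of $B$ is the edr space. After a strictly increasing transformation we may take $y\in[0,1]$.

Sliced inverse regression (SIR) and pHd estimate $\mathcal B$ by an eigenvalue decomposition. They do no smoothing in $p$ dimensions, and under standard conditions SIR is consistent once $n/p\to\infty$ (Lin, Zhao, and Liu 2018). But they have two weaknesses. They assume that $E(\mathbf x\mid z)$ is linear, and pHd needs still more to decide which eigenvectors matter. They can also miss a direction altogether, as when positive and negative curvatures cancel. In Section 9 of his 1992 article, Li suggested splitting the data and left the choice of a strategy for later study.

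The linearity condition has since received much attention. It holds approximately for most $B$ when the length of $\mathbf x$ concentrates and independent copies are nearly orthogonal (Hall and Li 1993). This gives no assurance for a particular $B$. One may reweight the sample (Cook and Nachtsheim 1994), solve nonconvex problems (Li and Dong 2009; Ma and Zhu 2012), or start from a $p$-dimensional smoother (Hristache, Juditsky, Polzehl, and Spokoiny 2001; Xia, Tong, Li, and Zhu 2002). The theory in these works holds $p$ fixed. It does not say whether the two advantages of SIR and pHd, cheap computation and a sample size proportional to $p$, survive when the design is unknown and far from normal.

This article gives a splitting strategy that keeps both advantages, and determines the links for which it works. We keep $Q$ and $K$ fixed, let $p$ be arbitrary, and ask for success under all regular designs. The answer is a moment condition in $R^K$ that involves the link alone. When the condition fails, so does every scheme that uses subexponentially many weighted first and second moment matrices of fixed accuracy.

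Section 2 defines regular designs and blind spots. Section 3 presents the strategy, and Section 4 gives its sampling properties. Section 5 gives the converse. Section 6 decides the condition for several large families of links, and Section 7 concludes. The shorter proofs are in Appendix A and the longer ones in Appendix B.

*Remark 1.1.* For normal $\mathbf x$ the links that need only $O(p)$ observations are understood. See Chen and Meka (2020) for polynomials, Chen, Klivans, and Meka (2020) for neural networks, and Troiani et al. (2024) and Damian, Lee, and Bruna (2025) for the general case. The closest work for nonnormal designs is that of Diakonikolas, Kane, and Ma (2026). They use recursive moment-based partitions for robust classification under unknown log-concave designs. Their sample size is a polynomial in $p$ whose degree depends on the class of links. Our designs neither contain theirs nor are contained in them, and our aim is to decide when a linear sample size suffices to estimate $\mathcal B$.

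*Remark 1.2.* Li, Lue, and Chen (2000) grew regression trees by splitting along pHd's. Adjoining the directions already found to the response is a device of the normal theory just cited and of Diakonikolas, Iakovidis, Kane, and Zarifis (2025). Our bound on the number of splits is the energy argument of Frieze and Kannan (1999) and Hébert-Johnson, Kim, Reingold, and Rothblum (2018). Its use within an outer loop resembles Alon, Fischer, Krivelevich, and Szegedy (2000). The new step shows that whenever the iteration stalls, however complicated the design, an exact obstruction in $R^K$ can be extracted from its cells.

## 2. REGULAR DESIGNS AND BLIND SPOTS

We write $\Pi_V$ for the orthogonal projection on $V$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The error of a $K$-dimensional estimate is $\operatorname{dist}(\hat{\mathcal B},\mathcal B)=\|\Pi_{\hat{\mathcal B}}-\Pi_{\mathcal B}\|$. A *frame* is a matrix with orthonormal columns. Put $q_k(z)=E(y^k\mid z)$.

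### 2.1 Regular Designs

Fix $L\ge1$ and a function $\omega(M)$ that tends to 0 as $M\to\infty$. A design is *regular* if, for all $|\theta|\le1$, all $M\ge1$, and all Borel sets $A$,

$$E(\theta'\mathbf x)^6\le L^6, \tag{2.1}$$

$$P(\mathbf x+\theta\in A)\le M\,P(\mathbf x\in A)+\omega(M). \tag{2.2}$$

Let $\mathcal M(Q,L,\omega)$ be the class of models (1.1), in all dimensions $p\ge K$, that satisfy (2.1) and (2.2), have $|b|\le L$, and have the singular values of $B$ in $[1/L,L]$.

Condition (2.2) says that a bounded translation cannot make a rare event likely. It holds for $N(\mu,\sigma^2I)$ with $\omega(M)=e^{1/\sigma^2}/M$, and it is preserved by mixing and by adding an independent vector. Hence *any* design satisfying (2.1) becomes regular when independent $N(0,\sigma^2I)$ noise is added, for any fixed $\sigma>0$. Subject to (2.1), the condition also covers normal mixtures with arbitrarily many components whose covariances are bounded below, and the multivariate $t$ distribution. More generally, it holds whenever the Kullback–Leibler divergence of $\mathbf x+\theta$ from $\mathbf x$ is bounded over $|\theta|\le1$. It excludes bounded supports; see Remark 5.2.

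### 2.2 pHd Procedures

Let $\tilde{\mathbf x}=(1,\mathbf x')'$. For a measurable weight with $|w|\le1$, define

$$\Sigma_w=E\,w(y,\mathbf x)\,\tilde{\mathbf x}\tilde{\mathbf x}'.$$

A *pHd procedure with tolerance* $\tau$ chooses weights one after another, in light of earlier answers and possibly at random. For each such *query* it receives a symmetric matrix within $\tau$ of $\Sigma_w$ in operator norm. The errors are otherwise arbitrary. At the end it reports a $K$-dimensional space.

Slicing or transforming $y$, taking bounded residuals, reweighting, and splitting on any function of $\mathbf x$ are all choices of $w$. Lemma 4.1 will show that a fixed tolerance costs $O(p)$ observations per query.

### 2.3 Blind Spots

*Definition 2.1.* The link $Q$ has a *blind spot* if there are linear coordinates $z=(z_1,z_2)$ on $R^K$, with $\dim z_2\ge1$, and a distribution of $z$ with an almost everywhere positive density and finite sixth moments, such that for $y\sim Q(\cdot\mid z)$,

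$$E(z_2\mid y,z_1)\text{ is an affine function of }z_1,\qquad \operatorname{cov}(z_2\mid y,z_1)\text{ is constant}. \tag{2.3}$$

The part $z_1$ may be empty. For $K=1$ and normal $z$, this is the case singled out in Remark 5.1 of Li (1992). For general $K$ and normal $z$, it is the obstruction identified by Troiani et al. (2024) and Damian et al. (2025). A link that does not depend on some direction has a blind spot trivially: take $z$ standard normal and $z_2$ along that direction.

## 3. A STRATEGY FOR SPLITTING

Without linearity, a large eigenvalue of a pHd matrix need not belong to an edr direction. In a mixture with unequal covariances, for instance, $y$ may be informative about the mixture component, and then the number of large eigenvalues can be proportional to $p$. We make no attempt to recognize spurious directions. We split on them until they explain nothing further.

### 3.1 The Procedure

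There is one tuning integer $N$. Start with $V=\{0\}$, and run Steps 1–3 for $N$ rounds.

1. Choose a finite $1/N$-net of $\{\xi\in V:|\xi|\le N\}$. Let $\mathcal T$ consist of the responses $y^k\cos\xi'\mathbf x$ and $y^k\sin\xi'\mathbf x$, for $0\le k\le N$ and $\xi$ in the net. Let $\mathcal P$ be the trivial partition of $R^p$, and let $W=\{0\}$.

2. Repeat the following $N^2|\mathcal T|$ times. For each $T\in\mathcal T$ and each assignment $\sigma$ of signs to the cells of $\mathcal P$, form
$$r=\sigma(\mathbf x)\{T-E(T\mid\mathcal P)\},\qquad M_r=E\,r\,\tilde{\mathbf x}\tilde{\mathbf x}',$$
and compress $M_r$ to $R\oplus V^\perp$. Among all these matrices, find a unit eigenvector $(v_0,v)$ with the largest absolute eigenvalue. Split every cell by the value of $\lfloor N\min\{(v_0+v'\mathbf x)^2,N\}\rfloor$, and add $v$ to $W$.

3. Replace $V$ by $V+W$.

The matrix $M_r$ contains a first-moment vector and a residual-based pHd matrix. The signs keep curvatures in different cells from canceling. These steps do not use $K$. A last step reduces $V$ to dimension $K$.

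4. Enlarge $V$ if $\dim V<K$. For each $A$ in a finite $1/N$-net of the $p\times K$ frames in $V$, let $\mathcal G_A$ partition $A'\mathbf x$ by a grid of mesh $1/N$ on $[-N,N]^K$, with one outside cell. Report the span $\hat{\mathcal B}$ of a frame maximizing
$$S(A)=\sum_{k=1}^N2^{-k}E\{E(y^k\mid\mathcal G_A)^2\}.$$

All these quantities are computed from queries with weights $1_C$ and $T1_C$, where $C$ is a cell. A cell mean is estimated by the ratio of two corner entries, clipped to $[-1,1]$, or by 0 if the denominator is not positive.

The dimension of $V$, the numbers of cells, queries, and matrix operations, and the cost of constructing the nets are bounded by an increasing function $c(N)\ge N$. It depends on $K$ but not on $p$. Set $\tau_N=\{Nc(N)\}^{-2}$.

### 3.2 Dimension Reduction

The effect of a round can be stated without any model for $y$.

*Lemma 3.1.* Assume (2.1), and run the procedure with tolerance $\tau_N$. In every round, one of the partitions $\mathcal P$ satisfies

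$$E\left|\operatorname{cov}\{y^ke^{i\xi'\mathbf x},(\beta'\mathbf x)^j\mid\mathcal P\}\right|\le C/N \tag{3.1}$$

for $j=1,2$, all $0\le k\le N$, all $\xi\in V$ with $|\xi|\le N$, and all $\beta\in V^\perp$ with $|\beta|\le1$. The constant $C$ depends only on $L$.

Thus, within a typical cell, the first two moments of $\beta'\mathbf x$ hardly depend on $y$ or on the directions already found. If much of $\mathcal B$ still lay outside $V$ and the round added little of it, that cell would nearly exhibit a blind spot.

*Theorem 3.1.* Suppose that $Q$ has no blind spot. For all $L$, $\omega$, and $\epsilon>0$, there is $N_0$ with the following property. If $N\ge N_0$ and the tolerance is $\tau_N$, then $\operatorname{dist}(\hat{\mathcal B},\mathcal B)\le\epsilon$ for every model in $\mathcal M(Q,L,\omega)$.

No continuity of the link is assumed, and $N_0$ does not depend on $p$.

## 4. SAMPLING PROPERTIES

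We answer a query from a batch of $m\ge p$ iid observations by

$$\hat\Sigma_w=m^{-1}\sum_{j=1}^m w(y_j,\mathbf x_j)\,\tilde{\mathbf x}_j\tilde{\mathbf x}_j'\,1\{|\mathbf x_j|^2\le(mp)^{1/2}\}.$$

*Lemma 4.1.* Under (2.1), $\|\hat\Sigma_w-\Sigma_w\|\le C(p/m)^{1/12}$ with probability at least $1-C(p/m)^{1/4}$, where $C$ depends only on $L$.

Given $n$ observations, take the largest $N$ with $c(N)\le\log(n/p)$, and give each query its own batch of size $\lfloor n/c(N)^2\rfloor$. If there is no such $N$, report any space. The resulting estimate $\hat{\mathcal B}_n$ uses only the data and $K$. It costs $O(np^2)$ operations, counting an eigenvalue decomposition as $O(p^3)$.

*Theorem 4.1.* Suppose that $Q$ has no blind spot. For all $L$, $\omega$, and $\epsilon>0$,

$$P\{\operatorname{dist}(\hat{\mathcal B}_n,\mathcal B)>\epsilon\}\to0\quad\text{as } n/p\to\infty,$$

uniformly over $\mathcal M(Q,L,\omega)$.

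For smooth links, $\hat{\mathcal B}_n$ can be improved by a sequence of linear least squares fits, described in Appendix B.3.

*Theorem 4.2.* Suppose that $Q$ has no blind spot and that each $q_k$ has $\kappa=\max(2,\lfloor K/2\rfloor+1)$ continuous derivatives. Fix $L$ and $\omega$. With two tuning constants chosen according to $(Q,L,\omega)$, the refined estimate $\tilde{\mathcal B}_n$ costs $O(np^2)$ operations and satisfies

$$P\{\operatorname{dist}(\tilde{\mathcal B}_n,\mathcal B)>t(p/n)^{1/2}\}\le C/t^2+o(1)\quad\text{as } n/p\to\infty,$$

for all $t>0$, uniformly over $\mathcal M(Q,L,\omega)$. Here $C$ depends only on $(Q,L,\omega)$.

The order $(p/n)^{1/2}$ cannot be improved even for the direction of the slope in a normal linear model.

## 5. LIMITATIONS OF ALL pHd PROCEDURES

Suppose now that $Q$ has a blind spot, and let $s=\dim z_2$. By (2.3), we can write $z_2=b_2+\Lambda_1z_1+\Lambda_2u$, where $\Lambda_2$ is invertible and

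$$E(u\mid y,z_1)=0,\qquad \operatorname{cov}(u\mid y,z_1)=I_s. \tag{5.1}$$

We hide $u$ among normal variables, following Diakonikolas, Kane, and Stewart (2017). Put $m=\lfloor(p-K+s)/s\rfloor$. Let $\mathbf x_0$ consist of $z_1$ and enough independent standard normal variables to give it $p-sm$ coordinates. For a unit vector $v\in R^m$ and an independent $s\times m$ standard normal matrix $G$, set

$$X=uv'+G(I-vv'),\qquad \mathbf x=(\mathbf x_0,\operatorname{vec}X). \tag{5.2}$$

Let $P_v$ be the law of $(y,\mathbf x)$, and let $P_0$ be the law obtained with $X=G$.

*Lemma 5.1.* For some $L$ and $\omega$, all the models $P_v$, for all $p$, belong to $\mathcal M(Q,L,\omega)$.

*Theorem 5.1.* Suppose that $Q$ has a blind spot. Fix $\tau>0$, and consider pHd procedures with tolerance $\tau$ that make $e^{o(p)}$ queries. Let $v$ be uniform on the sphere. Then there are answers, admissible under $P_v$, for which $\operatorname{dist}(\hat{\mathcal B},\mathcal B)\to1$ in probability as $p\to\infty$.

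The procedure may know $Q$ and the distribution in Definition 2.1. Together with Theorem 3.1, this gives the characterization.

*Corollary 5.1.* The following statements about a link $Q$ are equivalent.

(a) $Q$ has no blind spot.

(b) For all $L$, $\omega$, and $\epsilon>0$, the procedure of Section 3, with some fixed $N$, has error at most $\epsilon$ throughout $\mathcal M(Q,L,\omega)$.

(c) For all $L$, $\omega$, and $\epsilon>0$, some pHd procedure with fixed positive tolerance and $e^{o(p)}$ queries has error at most $\epsilon$, with probability at least $1/2$, throughout $\mathcal M(Q,L,\omega)$.

For methods of other kinds we use the low-degree criterion (Kunisky, Wein, and Bandeira 2019). Let $E_1$ and $\operatorname{sd}_1$ refer to $n$ observations from $P_v$, with one uniform $v$. Let $E_0$ and $\operatorname{sd}_0$ refer to $n$ observations from $P_0$.

*Theorem 5.2.* Suppose that $Q$ has a blind spot and that $n=o\{(p/D)^{3/2}\}$. Let $f$ be a polynomial of degree at most $D$ in $X_1,\dots,X_n$, whose coefficients are arbitrary functions of the remaining data. If its two variances are finite, then, uniformly in $f$,

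$$|E_1f-E_0f|\le o(1)\,(\operatorname{sd}_0f+\operatorname{sd}_1f).$$

*Remark 5.1.* If $Q$ depends on every direction, a consistent estimate of $\mathcal B$ yields a consistent test. Read off $\hat v$, which is close to $\pm v$, and check on fresh data whether $X\hat v$ is independent of $(y,\mathbf x_0)$. Theorem 5.2 is therefore evidence that fast estimation needs nearly $p^{3/2}$ observations. It is not a proof for all algorithms. Lattice methods, for example, evade such bounds for certain noiseless links (Song, Zadik, and Bruna 2021).

*Remark 5.2.* Condition (2.2) cannot simply be dropped. The link $y=4z^3-3z$ has no blind spot, by Theorem 6.1 below. But if $z=\cos\phi$ with $\phi$ uniform on the circle, then $y=\cos3\phi$, $E(z\mid y)=0$, and $E(z^2\mid y)=1/2$. The proofs of Theorems 5.1 and 5.2 use only (5.1) and the moments, so they apply to the resulting designs.

## 6. EXAMPLES

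### 6.1 Additive Errors

Let $y=h(z)+\varepsilon$, before the transformation to $[0,1]$. Assume that $h$ is continuous, that $\varepsilon$ is independent of $\mathbf x$, and that the characteristic function of $\varepsilon$ is nonzero on a dense set. Normal errors and $\varepsilon=0$ both qualify.

*Theorem 6.1.* Such a link has no blind spot under any one of the following conditions.

(a) For every $\theta\ne0$, the function $h$ is unbounded on some line parallel to $\theta$.

(b) The function $h$ is uniformly continuous and is not within bounded distance of a function of fewer than $K$ linear combinations of $z$.

(c) The function $h$ is bounded above, and the diameter of $\{h>\sup h-\delta\}$ tends to 0 with $\delta$.

Condition (a) covers the polynomials and the convex functions that depend on all $K$ directions. Condition (b) covers the positively homogeneous Lipschitz functions that do so. The use of extreme responses in these two cases comes from the normal theory of Chen and Meka (2020) and Chen et al. (2020). In fact, blind spots are exceptional among all regression functions.

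*Theorem 6.2.* Keep the same assumptions on $\varepsilon$.

(a) For every continuous $h_0$, the regression function $h_0(z)+z'\Gamma z$ has no blind spot for Lebesgue almost every symmetric matrix $\Gamma$.

(b) The regression functions without a blind spot contain a dense $G_\delta$ subset of the bounded continuous functions, under the uniform norm.

The exceptional sets do not depend on the design. Theorem 4.1 therefore applies even when the regular design is chosen with knowledge of the link. If $h$ has $\kappa$ continuous derivatives and the logistic transformation is applied to $y$, Theorem 4.2 applies as well.

### 6.2 Binary Responses

Li (1992) warned that pHd may fail for a curve that turns too often. For a binary response the warning has an exact form.

*Theorem 6.3.* Let $K=1$ and $y\in\{0,1\}$, and let $q(z)=P(y=1\mid z)$ be continuous and nonconstant. There is a blind spot if and only if, for some $\pi$ and some $t_0<t_1<t_2<t_3$, the numbers $q(t_j)-\pi$ strictly alternate in sign.

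Thus monotone, unimodal, and U-shaped curves are handled under every regular design. A curve that crosses one level three times defeats all the procedures of Theorem 5.1 under some regular designs. Dichotomizing a response can create a blind spot: the link $y=z^3-z$ has none, while $y=1\{z^3-z>0\}$ has one, by the same construction as in Theorem 6.3.

## 7. CONCLUSIONS

For regular designs, the linearity condition can be replaced by a condition on the link alone. When that condition holds, repeated splitting makes first and second moments exhaustive with a sample size proportional to $p$. When it fails, no other strategy based on subexponentially many such moments of fixed accuracy succeeds for all regular designs.

These results describe what is possible as $p$ grows, and they do not supply a practical algorithm. The bound $c(N)$ grows like a tower of exponentials, $N_0$ comes from a compactness argument, and $K$ is taken as known in the last step. Useful constants for particular families of links remain to be found. So does the exact sample size needed when there is a blind spot.

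## APPENDIX A: SHORTER PROOFS FOR SECTIONS 3–6

### A.1 Proof of Lemma 3.1

We first bound the effect of the tolerance $\tau=\tau_N$. Let $\bar T_C$ be a cell mean and $\hat T_C$ its clipped estimate. Then $P(C)|\hat T_C-\bar T_C|\le4\tau$ and $|\hat T_C-\bar T_C|\le2$. By (2.1), $\|\Sigma_{1_C}\|=O\{P(C)^{1/2}\}$. Each term of

$$M_r=\sum_C\sigma_C(\Sigma_{T1_C}-\bar T_C\Sigma_{1_C})$$

is therefore estimated within $O(\tau^{1/2})$, and $M_r$ within $O(1/N)$. The same bounds show that $S(A)$ is estimated within $O(1/N)$.

The energy $\sum_{T\in\mathcal T}E\{E(T\mid\mathcal P)^2\}$ lies in $[0,|\mathcal T|]$ and increases under refinement. At some step, from $\mathcal P$ to $\mathcal P^+$, it increases by at most $N^{-2}$. Let $r$ and $(v_0,v)$ be the choices made at that step. Put $f=(v_0+v'\mathbf x)^2$ and $\bar f=N^{-1}\lfloor N\min(f,N)\rfloor$. Since $\bar f$ is $\mathcal P^+$-measurable,

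$$|E\,r\bar f|\le\|E(T\mid\mathcal P^+)-E(T\mid\mathcal P)\|_2\,\|f\|_2=O(1/N).$$

Also $0\le f-\bar f\le(1+f^2)/N$, so $|E\,rf|=O(1/N)$. The chosen eigenvalue was the largest, and hence every compressed $M_r$ at this step has norm $O(1/N)$.

Given $T$, $\beta$, and $j$, take $\sigma_C$ to be the sign of $\operatorname{cov}\{T,(\beta'\mathbf x)^j\mid C\}$. This proves (3.1) on the net. Moving $\xi$ by $1/N$ changes $T$ by at most $L/N$ in $L^2$, so (3.1) holds in general. ∎

### A.2 Proofs of Lemma 4.1 and Theorem 4.1

We use Theorem 1.2 of Guédon, Litvak, Pajor, and Tomczak-Jaegermann (2017), with tail exponent 6 and their $\varepsilon=1/2$. Let $Z_1,\dots,Z_m\in R^d$ be independent, with $m\ge d$ and $P(|\theta'Z_j|\ge t)\le t^{-6}$ for all unit $\theta$ and $t>0$. Then, with probability at least $1-8e^{-d}-16d^{-1/2}$,

$$\Big\|m^{-1}\sum_j(Z_jZ_j'-EZ_jZ_j')\Big\|\le C\{m^{-1}\max_j|Z_j|^2+(d/m)^{1/6}\}.$$

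We may assume $m\ge9p$ and, by taking positive and negative parts, $w\ge0$. Apply the result to $Z=(2L)^{-1}w^{1/2}\tilde{\mathbf x}\,1\{|\mathbf x|^2\le(mp)^{1/2}\}$, padded with zeros to dimension $d=\lceil(mp)^{1/2}\rceil+1$. The bias from truncation is at most $CP\{|\mathbf x|^2>(mp)^{1/2}\}^{1/2}\le C(p/m)^{1/4}$. This proves the lemma.

Each weight depends only on earlier batches. There are at most $\log(n/p)$ queries, $\tau_N\ge\log^{-4}(n/p)$, and $p/m=O\{(p/n)\log^2(n/p)\}$. All answers are therefore within $\tau_N$ with probability tending to 1. Since $N\to\infty$, Theorem 4.1 follows from Theorem 3.1. ∎

### A.3 Proof of Lemma 5.1

The design (5.2) is an orthogonal transformation of $(z_1,u)$ together with an independent standard normal vector. This gives (2.1). Since $u=Xv$, the index $z$ is affine in $\mathbf x$, with an intercept and singular values that do not depend on $p$ or $v$.

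Let $f>0$ be the density of $(z_1,u)$. The function $\int\{f(t-\theta)-Mf(t)\}_+\,dt$ is continuous in $\theta$ and decreases to 0 as $M\to\infty$. By Dini's theorem the convergence is uniform on $|\theta|\le1$. Thus both independent factors satisfy (2.2), say with $\omega_1$ and $\omega_2$. Translating them one at a time gives

$$P(\mathbf x+\theta\in A)\le M_1M_2P(\mathbf x\in A)+M_1\omega_2(M_2)+\omega_1(M_1). \tag{A.1}$$

Choosing first $M_1$ and then $M_2$ large proves (2.2). ∎

### A.4 Proof of Theorem 6.1

Suppose there is a blind spot, with $u$ as in (5.1). For each polynomial $\varphi$ of degree at most 2 with $E\varphi(u)=0$,

$$E\{\varphi(u)e^{i\xi'z_1+ith(z)}\}\,Ee^{it\varepsilon}=0.$$

The first factor vanishes for a dense set of $t$, and hence for all $t$. So (5.1) holds with $h(z)$ in place of $y$.

Let $I(z_1)$ be the range of $h$ over the points with that value of $z_1$ and $|u|^2\le s$. This is a compact interval whose endpoints are continuous in $z_1$. The set $\{h(z)\notin I(z_1)\}$ is open and is determined by $(h(z),z_1)$. On it $|u|^2>s$, whereas $E(|u|^2\mid h(z),z_1)=s$. The set has probability 0, and so it is empty.

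Therefore $h$ is bounded on each fiber $\{z_1=\text{constant}\}$, contrary to (a). If $h$ is uniformly continuous, the intervals $I(z_1)$ have bounded length, contrary to (b). Finally, $u$ has covariance $I_s$ given $\{h(z)>\sup h-\delta\}$, an event of positive probability. This contradicts (c). ∎

### A.5 Proof of Theorem 6.2

(a) Suppose that $h_\Gamma=h_0+z'\Gamma z$ has a blind spot. By Theorem 6.1(a), it is bounded on each line parallel to some unit vector $\theta$. The closed sets $\{z:\sup_t|h_\Gamma(z+t\theta)|\le j\}$ cover $R^K$. By Baire's theorem, there are an integer $j\ge\|\Gamma\|$ and a closed rational ball $U$ such that $|h_\Gamma|\le j$ on $U+R\theta$. It suffices to show that the matrices belonging to one pair $(j,U)$ form a null set.

Let $U$ have radius $2\varrho$. Suppose that $\Gamma_1$ and $\Gamma_2$ belong to $(j,U)$, with directions satisfying $|\theta_1-\theta_2|\le\delta$. If $z$ is within $\varrho$ of the center and $|t|\le\varrho/\delta$, then $z+t\theta_1$ lies in both tubes. Hence

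$$|(z+t\theta_1)'(\Gamma_1-\Gamma_2)(z+t\theta_1)|\le2j.$$

Comparing $t=\pm\varrho/\delta$ and varying $z$ gives $|(\Gamma_1-\Gamma_2)\theta_1|=O(\delta)$. For fixed $\Gamma_1$, this confines $\Gamma_2$ to a set of volume $O(\delta^K)$. The sphere is covered by $O(\delta^{1-K})$ sets of diameter $\delta$. The outer measure in question is therefore $O(\delta)$ for every $\delta$.

(b) Consider the functions for which some set $\{h>\sup h-\delta\}$ has diameter less than $1/j$. They form an open set. It is also dense, because a small narrow bump can be added where $h$ is close to its supremum. Intersect over $j$ and apply Theorem 6.1(c). ∎

### A.6 Proof of Theorem 6.3

A blind spot amounts to a number $\pi$ and a positive density $f$ with finite sixth moment such that

$$\int\{q(t)-\pi\}(1,t,t^2)f(t)\,dt=0. \tag{A.2}$$

If $q-\pi$ has no four alternating values, some nonzero polynomial $\varphi$ of degree at most 2 satisfies $(q-\pi)\varphi\ge0$. Then (A.2) forces $q\equiv\pi$, which is excluded.

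Conversely, suppose that the signs alternate. Any three of the vectors $\{q(t_j)-\pi\}(1,t_j,t_j^2)$ are independent. The third divided difference shows that a strictly positive combination of all four vanishes. Their nonnegative combinations therefore fill $R^3$. This remains true if each is replaced by its average over a short interval about $t_j$. Add nonnegative multiples of the indicators of these intervals to the normal density so that (A.2) holds, and normalize. ∎

## APPENDIX B: PROOFS OF THEOREMS 3.1, 4.2, 5.1, AND 5.2

### B.1 A Compactness Lemma

For a law $\nu$ on $R^d$, let $D_M(\nu)$ be the average over $|\theta|\le1$ of $\sup_A\{\nu(A-\theta)-M\nu(A)\}$. Call a sequence of laws *steady* if its sixth moments are bounded and $D_M\to0$ as $M\to\infty$, uniformly along the sequence.

By the iteration in (A.1), condition (2.2) extends to translations of any bounded length. Hence, for designs in one regular class, the laws of $b+A'\mathbf x$ are steady whenever $A$ has a fixed number of columns, $b$ is bounded, and the singular values of $A$ are bounded above and away from 0.

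*Lemma B.1.* Let $g$ be bounded and measurable.

(a) A steady sequence has a subsequence converging setwise to a law with an almost everywhere positive density and finite sixth moments. Along it, the integrals of $g\varphi$ converge for every polynomial $\varphi$ of degree at most 2.

(b) The function $g$ can be approximated in $L^2$ by continuous functions of compact support, uniformly along a steady sequence. In particular, if $t_l$ and $\bar t_l$ have steady laws and $t_l-\bar t_l\to0$ in probability, then $g(t_l)-g(\bar t_l)\to0$ in $L^2$.

*Proof.* Apply the definition of $D_M$ to the sets $A+\theta$. Since $\int\nu(A+\theta)\,d\theta=\operatorname{vol}(A)$,

$$\nu(A)\le C_dM\operatorname{vol}(A)+D_M(\nu).$$

The laws are thus uniformly absolutely continuous, and they are tight. Lusin's theorem gives (b). The Dunford–Pettis theorem gives a setwise limit $\nu$ with a density. The assertions about moments and integrals follow by truncation.

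Let $\lambda$ be the uniform law on the unit ball. Each law $\nu_l$ satisfies $\nu_l*\lambda(A)\le M\nu_l(A)+D_M(\nu_l)$. Passing to the limit shows that $\nu*\lambda\ll\nu$. Hence $\nu*\lambda^{*j}\ll\nu$ for every $j$. These convolutions have densities that are positive on sets exhausting $R^d$, so the density of $\nu$ is positive almost everywhere. ∎

### B.2 Proof of Theorem 3.1

Take any sequence of models in $\mathcal M(Q,L,\omega)$ and any admissible runs with $N\to\infty$. We must show that the error tends to 0. We suppress the sequence index and pass to subsequences freely.

**Step 1: Choosing a round.** The spaces $W$ from the $N$ rounds are mutually orthogonal. In some round, therefore, $\|\Pi_WB\|_F^2\le KL^2/N$. Let $V$ be the space at the start of that round, and let $\mathcal P$ be the partition given by Lemma 3.1. We claim that

$$\|\Pi_{V^\perp}B\|\to0. \tag{B.1}$$

Suppose not. Write $\Pi_VB=O_1F_1$ and $\Pi_{(V+W)^\perp}B=O_2F_2$, where $O_1$ and $O_2$ are frames in $V$ and $(V+W)^\perp$, each with at most $K$ columns. We may assume that the numbers of columns are fixed and that $(b,F_1,F_2)\to(\bar b,\bar F_1,\bar F_2)$. Then $\bar F_2\ne0$, and $\bar F_1'\bar F_1+\bar F_2'\bar F_2$ is positive definite. Put

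$$a=O_1'\mathbf x,\qquad u=O_2'\mathbf x,\qquad \bar z=\bar b+\bar F_1'a+\bar F_2'u.$$

Since $z-\bar z\to0$ in probability, Lemma B.1(b) gives $q_k(z)-q_k(\bar z)\to0$ in $L^2$. The cells are determined by $\mathbf x$, so $y^k$ may be replaced by $q_k(z)$ in (3.1). Polarization now gives

$$E\left|\operatorname{cov}\{q_k(\bar z)e^{i\xi'a},\varphi(u)\mid\mathcal P\}\right|\to0 \tag{B.2}$$

for each fixed $k$ and $\xi$ and each monomial $\varphi$ of degree 1 or 2.

**Step 2: Choosing a cell.** Let $\nu_C$ be the law of $(a,u)$ given the cell $C$. The cells depend only on $\Pi_W\mathbf x$, and the columns of $O_1$ and $O_2$ are orthogonal to $W$. A translation along these columns therefore leaves every cell unchanged. Apply (2.2) to sets of the form $\bigcup_C\{\mathbf x\in C,\ (a,u)\in A_C\}$, and optimize over the $A_C$. This yields

$$\sum_CP(C)D_M(\nu_C)\le\omega(M).$$

The bound does not depend on the number of cells.

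Choose $M_l$ with $\omega(M_l)\le4^{-l}$. Enumerate the triples $(k_l,\xi_l,\varphi_l)$ with rational $\xi_l$. Define

$$J(\nu)=E_\nu|(a,u)|^6+\sum_l2^lD_{M_l}(\nu),$$

$$\Delta(\nu)=\sum_l2^{-l}\left|\operatorname{cov}_\nu\{q_{k_l}(\bar z)e^{i\xi_l'a},\varphi_l(u)\}\right|.$$

The average of $J(\nu_C)$ over cells is bounded. The average of $\Delta(\nu_C)$ tends to 0, by (B.2) and dominated convergence. By Markov's inequality, each model has a cell at which both are at most three times their averages.

The chosen laws are steady. By Lemma B.1(a), they have a limit $\nu$ with a positive density, finite sixth moments, and $\Delta(\nu)=0$. Draw $(a,u)$ from $\nu$ and $y$ from $Q(\cdot\mid\bar z)$. The functions $y^ke^{i\xi'a}$ determine finite signed measures, so

$$E(u\mid y,a)\text{ and }E(uu'\mid y,a)\text{ are constant}. \tag{B.3}$$

**Step 3: Extracting a blind spot.** Split $\bar z$ into its component $z_1$ in the null space of $\bar F_2$ and its component $z_2$ in the range of $\bar F_2'$. Then $\dim z_2\ge1$. Since $\bar F_1$ is injective on that null space, $z_1$ is a surjective affine function of $a$. Complete it to affine coordinates $(z_1,a_2)$ for $a$. Now $z_2$ is an affine function of $(z_1,a_2)$ plus a surjective linear function of $u$.

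Condition on $a_2$. For almost every value, $(z_1,u)$ has a positive density and finite sixth moments, and (B.3) continues to hold. The conditional law of $\bar z$ then satisfies Definition 2.1. This contradiction proves (B.1), which holds a fortiori for the final $V$.

**Step 4: The reported space.** We have

$$\sum_{k\le N}2^{-k}Eq_k(z)^2-S(A)=\sum_{k\le N}2^{-k}E\{q_k(z)-E(y^k\mid\mathcal G_A)\}^2. \tag{B.4}$$

By (B.1), the net contains a frame $A$ with $\|B-AA'B\|\to0$. We may assume that $B'A\to\Lambda$, an invertible matrix, and that $b\to\bar b$. By Lemma B.1(b), $q_k(z)-q_k(\bar b+\Lambda A'\mathbf x)\to0$ in $L^2$, and the second term can be approximated by grid functions of $A'\mathbf x$. Thus (B.4) tends to 0 at this $A$. It also tends to 0 at the reported frame $\hat A$, because $S$ is estimated within $O(1/N)$. So for each $k$ there are functions $f$, varying along the sequence, with $q_k(z)-f(\hat A'\mathbf x)\to0$ in probability.

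Suppose that the error does not tend to 0. Then there are unit vectors $\theta$ with $\hat A'\theta=0$ and $B'\theta\to t\ne0$. Fix $\lambda\in[0,1]$. By (2.2), convergence in probability survives translation of $\mathbf x$ by $\lambda\theta$. This translation leaves $\hat A'\mathbf x$ unchanged, so

$$q_k(z+\lambda B'\theta)-q_k(z)\to0\quad\text{in probability}.$$

The two parts of Lemma B.1 give $q_k(\cdot+\lambda t)=q_k$ almost everywhere, for every $k$ and $\lambda$. Hence $Q$ does not depend on the direction $t$, and it has a blind spot. This contradiction completes the proof. ∎

### B.3 Proof of Theorem 4.2

The refinement is a series fit of a partially linear model (cf. Donald and Newey 1994). We control its design matrix by the small-ball method of Mendelson (2015). Constants depend only on $(Q,L,\omega)$.

**Preparation.** Use a quarter of the sample to obtain a frame $A_0$ from Theorem 4.1. Put $B_*=B(A_0'B)^{-1}$. Then $A_0'B_*=I$, and $e_0=\|A_0-B_*\|_F\to0$ in probability. For an integer $J$, let

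$$Y=(y,\dots,y^J)',\qquad q_*(t)=\{q_k(b+B'A_0t)\}_{k\le J},\qquad \Omega=[-J,J]^K,$$

so that $E(Y\mid\mathbf x)=q_*(B_*'\mathbf x)$. For small $e_0$, the functions $q_*$ lie in a compact subset of $C^\kappa$ on each bounded cube.

Since $Q$ has no blind spot, no direction annihilates all the gradients of the $q_k$. By compactness we can choose $J$ so that, for each unit $d\in R^K$,

$$|\nabla q_*(t)\,d|\ge c\quad\text{on some ball of radius } c \text{ in }\Omega. \tag{B.5}$$

Let $J_1$ bound the $C^2(\Omega)$ norms of the $q_*$. The two tuning constants are $J$ and $J_1$.

Fix a sequence that is uniformly dense in the $C^2(\Omega)$ ball of radius $J_1$. Using $\lceil n^{1/2}\rceil$ new observations, choose $\hat q$ from its first $\lceil\log(n/p)\rceil$ terms by least squares for $Y$ on $A_0'\mathbf x$, restricted to $A_0'\mathbf x\in\Omega$. By Hoeffding's inequality, $\hat q-q_*$ tends to 0 in $L^2$ on $\Omega$ under the law of $A_0'\mathbf x$, in probability. The ball is precompact in $C^1$, and the limiting laws have positive densities. Hence $H=\nabla\hat q$ satisfies

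$$\gamma=\sup_\Omega\|H-\nabla q_*\|\to0\quad\text{in probability}.$$

We now condition on $A_0$ and $H$.

**One step.** Suppose that $A_0'A=I$ and $e=\|A-B_*\|_F\le e^\circ$, a small constant. Take $m$ new observations and put $t_j=A'\mathbf x_j$. Minimize

$$\sum_{t_j\in\Omega}|Y_j-F(t_j)-H(t_j)\Delta'\mathbf x_j|^2$$

over $p\times K$ matrices $\Delta$ with $A_0'\Delta=0$, and over piecewise polynomials $F$ of degree less than $\kappa$ on a grid of mesh $(p/m)^{1/(2\kappa)}$. Replace $A$ by $A+\hat\Delta$. Because $\kappa>K/2$, the number of parameters is $o(m)$ as $m/p\to\infty$. Eliminating $F$ cell by cell makes the cost $O(mp^2)$.

We claim that, for any measurable $F$ and any admissible $\Delta$ with $\|\Delta\|_F=1$, the event

$$\mathcal A=\{t\in\Omega,\ |F(t)+H(t)\Delta'\mathbf x|_\infty\ge c_1\},\qquad t=A'\mathbf x,$$

has probability at least $c_2>0$. Let $\theta_0$ be a leading left singular vector of $\Delta$, and put $\theta=(\theta_0-A_0A'\theta_0)/2$. Then $|\theta|\le1$, $A'\theta=0$, and $|\Delta'\theta|\ge(4K)^{-1/2}$. By (B.5), for small $\gamma$ and $c_1$ we have $|H(t)\Delta'\theta|_\infty\ge2c_1$ on a ball of radius $c$ in $\Omega$. By Lemma B.1(a), $t$ falls in this ball with probability at least some $c_3>0$. When it does, either $\mathbf x$ or $\mathbf x+\theta$ belongs to $\mathcal A$. Thus (2.2) gives $c_3\le(1+M)P(\mathcal A)+\omega(M)$, which proves the claim.

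For our piecewise polynomials, the events $\mathcal A$ form a class of Vapnik–Chervonenkis dimension $o(m)$. Hence, on an event $\mathcal E$ of probability at least $1-e^{-cm}$,

$$\min_F\ m^{-1}\sum_{t_j\in\Omega}|F(t_j)+H(t_j)\Delta'\mathbf x_j|^2\ge c\|\Delta\|_F^2\quad\text{for all admissible }\Delta. \tag{B.6}$$

Put $\Delta_*=B_*-A$. By Taylor's theorem and the boundedness of $q_*$, there is a piecewise polynomial $F_*$ such that, for $t\in\Omega$,

$$|q_*(B_*'\mathbf x)-F_*(t)-H(t)\Delta_*'\mathbf x|\le C\{(p/m)^{1/2}+\gamma|\Delta_*'\mathbf x|+|\Delta_*'\mathbf x|^2\}.$$

At $\Delta=\hat\Delta-\Delta_*$, the left side of (B.6) is the mean square of a projection of this remainder plus the noise $Y-E(Y\mid\mathbf x)$. The projection is on the span of the linear terms after the piecewise polynomials have been removed. It depends only on the $\mathbf x_j$ and has rank at most $pK$. Therefore

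$$E\{\|A+\hat\Delta-B_*\|_F^2\,1_{\mathcal E}\}\le C(\gamma^2e^2+e^4+p/m)\le e^2/8+Cp/m, \tag{B.7}$$

once $\gamma$ and $e^\circ$ are small.

**Iteration.** Use batches of sizes $m_l=2^l\lceil(np)^{1/2}\rceil$, for $l=1,\dots,l_*$, as long as their total is at most $n/2$. Let $a_l$ be the expected squared error after step $l$, restricted to the event that all earlier errors were at most $e^\circ$ and (B.6) has held at every step. By (B.7), $a_l\le8^{-l}e_0^2+Cp/m_l$. The probability that this event ever fails is at most

$$\sum_l\{a_l/(e^\circ)^2+e^{-cm_l}\}=o(1).$$

Finally, $m_{l_*}$ is of order $n$ and $8^{-l_*}=O\{(p/n)^{3/2}\}$, so $a_{l_*}\le Cp/n$. Markov's inequality gives the theorem for the span of the last iterate. ∎

### B.4 Proof of Theorem 5.1

Put $\eta=(y,\mathbf x_0)$, and let $h_\alpha$ be the orthonormal Hermite polynomials on $R^s$. For a truncation level $U$, define

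$$\zeta_\alpha(\eta)=E[h_\alpha(u)1\{|u|\le U\}\mid\eta].$$

By (5.1),

$$\zeta_\alpha-1\{\alpha=0\}=-E[h_\alpha(u)1\{|u|>U\}\mid\eta],\qquad|\alpha|\le2. \tag{B.8}$$

Cramér's inequality for Hermite functions gives $|\zeta_\alpha|\le C_U$ for all $\alpha$. For unit vectors $v$ and $\bar v$ with $\rho=v'\bar v$,

$$E_0\,h_\alpha(Xv)h_{\bar\alpha}(X\bar v)=1\{\alpha=\bar\alpha\}\rho^{|\alpha|}. \tag{B.9}$$

We claim that there is $c>0$ such that, for large $m$ and every weight $w$, the set

$$\mathcal S=\{v:\|\Sigma_w(P_v)-\Sigma_w(P_0)\|>\tau\}$$

has spherical measure at most $e^{-cm}$.

Suppose it has more. For $v\in\mathcal S$, choose measurably $H_v=\pm(\beta_v'\tilde{\mathbf x})^2$, with $|\beta_v|=1$, such that $E_v\,wH_v-E_0\,wH_v>\tau$. Restrict $P_v$ to $|u|\le U$, and then replace $u$ by $\lambda u+(1-\lambda^2)^{1/2}g$, where $0<\lambda<1$ and $g$ is independent standard normal. By Mehler's formula, the resulting measure has density

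$$\sum_\alpha\lambda^{|\alpha|}\zeta_\alpha(\eta)h_\alpha(Xv)=1+\ell_v+\psi_v$$

with respect to $P_0$, where $\psi_v$ collects the terms with $|\alpha|\ge3$. Total variation is lower semicontinuous under weak convergence. Averaging over $\mathcal S$ and letting $\lambda\to1$, we obtain

$$\tau\le CP(|u|>U)^{1/2}+\sup_\lambda E_0\left|\operatorname{ave}_{v\in\mathcal S}H_v(\ell_v+\psi_v)\right|.$$

By (B.8), $\|\ell_v\|_2\to0$ as $U\to\infty$, uniformly in $v$, $\lambda$, and $m$. We can therefore fix $U$ so that

$$\tau^2/4\le\sup_\lambda\operatorname{ave}_{v,\bar v\in\mathcal S}E_0\,H_vH_{\bar v}\psi_v\psi_{\bar v}. \tag{B.10}$$

Given $\eta$, $Xv$, and $X\bar v$, the mean of $H_vH_{\bar v}$ is a polynomial of degree at most 4 in $(Xv,X\bar v)$. Its coefficients are at most $C(1+|\mathbf x_0|)^4(1-|\rho|)^{-2}$. Each monomial has degree at most 2 in one of the two arguments. Multiply $\psi_v$ and $\psi_{\bar v}$ by their respective parts of the monomial. At least one of the two products still has no constant Hermite term. By the three-term recurrence, the product of their coefficients at degree $j$ is at most $C_U(1+j)^2$. Thus (B.9) gives

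$$|E_0\,H_vH_{\bar v}\psi_v\psi_{\bar v}|\le\frac{C_U}{(1-|\rho|)^2}\sum_{j\ge1}(1+j)^{s+1}|\rho|^j\le\frac{C_U|\rho|}{(1-|\rho|)^{s+4}}.$$

For independent uniform vectors, $\rho$ has density at most $Cm^{1/2}(1-\rho^2)^{(m-3)/2}$. For $\rho_0\le1/2$ and large $m$, the right side of (B.10) is consequently at most

$$C_U\rho_0+C_Ue^{2cm}m^{1/2}(1-\rho_0^2)^{(m-3)/2-s-4}.$$

Choosing $\rho_0$ small and then $c<\rho_0^2/4$ contradicts (B.10). The claim follows.

Now answer each query by $\Sigma_w(P_0)$ for as long as this is admissible. There are $e^{o(p)}$ queries, so with probability tending to 1 all these answers are admissible. The space reported on these answers does not depend on $v$. The edr space contains the unit vector $e_v$ for which $e_v'\mathbf x$ is the first coordinate of $Xv$. The mean squared length of the projection of $e_v$ on a fixed $K$-dimensional space is at most $K/m$. Hence the error tends to 1. ∎

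### B.5 Proof of Theorem 5.2

The calculation follows the normal case (Damian et al. 2025). We add a restriction to a likely event, as in Bandeira et al. (2022), because only six moments are available.

Put $\rho=(D/m)^{1/2}$, so that $n\rho^3\to0$. Define $U$ by $2+2U^2=1/\rho$, and use the $\zeta_\alpha$ of B.4. The event $\mathcal E=\{\max_j|u_j|\le U\}$ has probability $1-O(n\rho^3)$. Expansion in Hermite polynomials gives $E_1f1_{\mathcal E}=E_0f\Psi$, where $\Psi$ is the average over $v$ of the terms of degree at most $D$ in

$$\prod_{j=1}^n\sum_\alpha\zeta_\alpha(\eta_j)h_\alpha(X_jv).$$

Let $c_k=\sum_{|\alpha|=k}E\zeta_\alpha^2$. For $k\le D$ we have $0\le E(v'\bar v)^k\le\rho^k$. By (B.9),

$$E_0\Psi^2\le\Big(\sum_kc_k\rho^k\Big)^n.$$

Clearly $c_0\le1$. By (B.8) and the sixth moments, $c_1=O(U^{-4})=O(\rho^2)$ and $c_2=O(U^{-2})=O(\rho)$.

For the remaining terms, put $r=(2+2|u|^2)^{-1}$. Mehler's formula gives

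$$\sum_\alpha r^{|\alpha|}h_\alpha(u)^2=(1-r^2)^{-s/2}e^{r|u|^2/(1+r)}\le C.$$

On $|u|\le U$ we have $\rho\le r$. By Jensen's inequality,

$$\sum_{k\ge3}c_k\rho^k\le C\rho^3E(2+2|u|^2)^3=O(\rho^3).$$

Hence $E_0\Psi^2\le1+o(1)$. Also $E_0\Psi=P(\mathcal E)\to1$, so $\operatorname{sd}_0\Psi\to0$.

Center $f$ so that $E_0f=0$. Then

$$P(\mathcal E)\,|E_1f|\le|E_0f\Psi|+|\operatorname{cov}_1(f,1_{\mathcal E})|\le\operatorname{sd}_0f\,\operatorname{sd}_0\Psi+\operatorname{sd}_1f\,\{1-P(\mathcal E)\}^{1/2}.$$

This proves the theorem. ∎
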